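\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[utf8]{inputenc}

\newcommand{\Pac}{\mathcal{P}_{2,ac}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}

\begin{document}
\title{\sc Global behaviour of the fixed-point iteration for barycenters in Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\nu_1,\ldots,\nu_k$ be probabilities on $\mathbb{R}^d$ with densities and finite second moments,
and let $G$ be the operator that pushes a probability forward by the average of its optimal maps to
$\nu_1,\ldots,\nu_k$. Iterating $G$ is a standard way of computing the Wasserstein barycenter, but $G$
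may have other fixed points. We prove a bound on the iterates that holds for every starting probability
and requires no smoothness of the inputs. The iterates approach the barycenter exponentially fast, up to
an error controlled by the average relative entropy of the inputs with respect to Gaussian laws. The
constants depend only on the conditioning of the covariance matrices, and not on the dimension, the
number of inputs or the weights. In particular, for arbitrary nondegenerate Gaussian inputs $G$ has
exactly one fixed point among all absolutely continuous probabilities, and every orbit converges to it
exponentially fast in relative entropy. Uniqueness and global convergence also hold in the Student
families. In contrast, they can fail for uniform distributions on convex bodies, so the error term cannot
be removed by assuming log-concavity.
\end{abstract}

\noindent
{\it A.M.S. classification:} {\sc Primary} 60B05. {\sc Secondary:} 49Q22, 47H10, 47J25, 94A17.

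\section{Introduction.}

An average of probabilities $\nu_1,\ldots,\nu_k$ on $\Rd$ is most useful when it reflects their shape.
Given positive weights $\lambda_1,\ldots,\lambda_k$ with sum one, the barycenter of Agueh and Carlier
\cite{AC} does this by minimizing
$$V(\mu)=\sum_{j=1}^k\lambda_j\W^2(\mu,\nu_j),$$
where $\W$ is the $L_2$-Wasserstein distance. To compute it, \'Alvarez-Esteban, del Barrio,
Cuesta-Albertos and Matr\'an \cite{ABCM} proposed the iteration
\begin{equation}\label{iteration}
\mu_{n+1}=G(\mu_n),\qquad G(\mu)=\Law\Big(\sum_{j=1}^k\lambda_jT_j(X)\Big),
\end{equation}
in which $X$ has law $\mu$ and $T_j$ is the optimal map from $\mu$ to $\nu_j$. Zemel and Panaretos
\cite{ZP} arrived independently at the same scheme as a gradient descent for $V$. Both papers show that the
limit points of the iteration are fixed points of $G$. However, a fixed point need not be the barycenter,
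and \cite{ABCM} leaves open the problem of finding conditions on the inputs that make it unique. The
problem is raised again in \cite{BFRT} and \cite{KELB}, and it limits the guarantees for stochastic
versions of the scheme such as that of \cite{CNX}.

The published positive results are mainly of two kinds. Some are conditional: they assume regularity of the
unknown fixed point \cite{ZP}, or an inequality that already implies its uniqueness \cite{BFRT}. Others
take both the inputs \emph{and the starting point} to be Gaussian, so that (\ref{iteration}) becomes a
matrix iteration. Convergence of that iteration was proved in \cite{ABCM}, where an exponential rate was
observed numerically. The rate was established in \cite{CMRS}, and dimension-free rates for modified
schemes were obtained in \cite{ACGS} and \cite{Afham}. These arguments do not cover non-Gaussian
iterates. They are therefore unavailable when the method is started elsewhere, and also when the inputs
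are only approximately Gaussian.

Our main result (Theorem \ref{main}) applies to every $\mu_0$ with a density and to all inputs of finite
entropy. Let $\gamma_j$ be the Gaussian law with the mean and covariance matrix of $\nu_j$, let $\gamma$
be the barycenter of $\gamma_1,\ldots,\gamma_k$, and write $D$ for relative entropy. We prove that
\begin{equation}\label{intro}
D(\mu_n|\gamma)\leq C\Big(d\,e^{-n/C}+\sum_{j=1}^k\lambda_jD(\nu_j|\gamma_j)\Big),\qquad n\geq1.
\end{equation}
Here $C$ depends only on the ratio $\kappa$ between the largest and the smallest eigenvalue of the input
covariance matrices. Up to a scale factor, the same quantity bounds the excess value of $V$ and the squared
distance from $\mu_n$ to the true barycenter. For Gaussian inputs the sum in (\ref{intro}) vanishes. We
then obtain uniqueness of the fixed point and exponential convergence on the whole space of absolutely
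continuous laws (Corollary \ref{gauss}). A by-product is a dimension-free stability bound for the
barycenter in relative entropy (Corollary \ref{stability}). For general H\"older stability estimates in
$\W$, see \cite{CDM}. We also prove uniqueness of the fixed point for Student inputs (Theorem
\ref{student}), and show that it fails for some uniform distributions on convex bodies (Theorem
\ref{bodies}).

The proof of (\ref{intro}) combines two inequalities. The first says that $G$ contracts relative entropy
up to a multiple of a variance deficit. It rests on a determinant inequality of the kind used by Barthe
\cite{Barthe} in his transport proof of the Brascamp--Lieb inequalities. Relative entropy was used as a
Lyapunov function by Cozzi and Santambrogio \cite{CS} in a related problem, the sliced Wasserstein flow
towards the standard Gaussian. For general covariance matrices the extra term prevents such a direct
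argument. The second inequality absorbs it, by bounding the deficit by an \emph{arbitrarily small}
multiple of the entropy plus a multiple of the squared step length. To obtain it we describe $G$ through a
variational problem and test that problem along an Ornstein--Uhlenbeck flow, in the spirit of the flow
interchange technique of \cite{MMS}. The small constant comes from averaging over many time scales.

We do not characterize the inputs for which the fixed point is unique. Moreover, our constant $C$ grows
exponentially with a power of $\kappa$, so (\ref{intro}) is not meant as a numerical estimate. We obtain
polynomial constants for the barycenter itself, for all fixed points in terms of Fisher information, and
for the whole iteration under a commutation condition.

Section 2 collects the results that we use. Section 3 contains the two inequalities and the proof of
(\ref{intro}). Section 4 deals with the Gaussian and Student families, and Section 5 with convex bodies.

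As for notation, $\|x\|$ and $x\cdot y$ are the Euclidean norm and inner product. We write $A^t$ for the
transpose of a matrix, $\Tr(A)$ for its trace and $Id$ for the identity. For symmetric matrices, $A\leq B$
means that $B-A$ is positive semidefinite. The law of $X$ is $\Law(X)$, and $\Pac$ is the set of
probabilities on $\Rd$ with a density and a finite second moment. Sums in $j$ run from $1$ to $k$.

\section{Barycenters, fixed points and relative entropy.}

Throughout, $\nu_1,\ldots,\nu_k\in\Pac$. A \emph{coupling of the inputs} is a random vector
$Y=(Y_1,\ldots,Y_k)$ with $\Law(Y_j)=\nu_j$ for all $j$. For any $y\in(\Rd)^k$ we set
$\bar y=\sum_j\lambda_jy_j$. The barycenter $\bar\mu$ is unique, and it is the law of $\bar Y$ for any
coupling that maximizes $E\|\bar Y\|^2$ (see \cite{AC}, or Section 2 of \cite{ABCM}).

The barycenter has a density. Indeed, in a maximizing coupling $Y_1$ and $\bar Y-\lambda_1Y_1$ are optimally
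coupled, so the support of their joint law is monotone. Hence $Y_1$ is a $\lambda_1^{-1}$-Lipschitz
function of $\bar Y$, and Lipschitz maps send null sets to null sets.

The following statement gathers what we need from Theorem 3.1, Proposition 3.3 and Theorem 3.6 of
\cite{ABCM}.

\begin{Theorem}\label{known}
The operator $G$ maps $\Pac$ into itself, $\sum_j\lambda_jT_j$ is the optimal map from $\mu$ to $G(\mu)$,
and $V(G(\mu))\leq V(\mu)-\W^2(\mu,G(\mu))$. In particular, $G(\bar\mu)=\bar\mu$. If some $\nu_j$ has a
bounded density, then the sequence (\ref{iteration}) is relatively compact for $\W$, and its limit
points are fixed points of $G$ in $\Pac$.
\end{Theorem}

Optimal maps are gradients of convex functions, and $\nabla^2\varphi$ will denote the Hessian of a convex
function in the sense of Alexandrov. We use the following change of variables formula (see Theorem 4.4 and
the Appendix of \cite{McCann}, and Lemma 5.5.3 of \cite{AGS}).

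\begin{Theorem}\label{jacobian}
Let $X$ have density $f$ and let $\varphi$ be a lower semicontinuous convex function with $\varphi(X)<\infty$
a.s. Then $\nabla\varphi(X)$ has a density $g$ if and only if $\nabla^2\varphi(X)$ is a.s.\ positive
definite. In that case, a.s.,
$$g(\nabla\varphi(X))\det\nabla^2\varphi(X)=f(X),\qquad
\nabla^2\varphi^*(\nabla\varphi(X))=(\nabla^2\varphi(X))^{-1},$$
where $\varphi^*$ is the conjugate function.
\end{Theorem}

The relative entropy is $D(\rho|\rho')=\int\log(d\rho/d\rho')\,d\rho\in[0,\infty]$. We write
$$I(\rho)=\int\Big\|\nabla\log\frac{d\rho}{dN(0,Id)}\Big\|^2d\rho$$
for the Fisher information relative to the standard Gaussian law. The next facts are classical (see
\cite{Talagrand}, \cite{OV} and Chapters 5 and 9 of \cite{BGL}).

\begin{Theorem}\label{OU}
a) If $S$ is positive definite and $S\leq b\,Id$, then $\W^2(\rho,N(m,S))\leq2bD(\rho|N(m,S))$.

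\noindent
b) Let $\rho=\Law(\xi)\in\Pac$ and $\rho_t=\Law(e^{-t}\xi+\sqrt{1-e^{-2t}}\,\xi')$, with $\xi'$ standard
Gaussian and independent of $\xi$. Then $I(\rho_t)\leq e^{-2t}I(\rho)$ and
$$\int_0^\infty I(\rho_s)\,ds=D(\rho|N(0,Id)),\qquad \W(\rho,\rho_t)\leq\int_0^tI(\rho_s)^{1/2}ds.$$
\end{Theorem}

We now fix the Gaussian model attached to the inputs. Let $m_j$ and $\Sigma_j$ be the mean and covariance
matrix of $\nu_j$, and let $\gamma_j=N(m_j,\Sigma_j)$. Choose $0<a\leq b$ with
$a\,Id\leq\Sigma_j\leq b\,Id$ for all $j$, and set
\begin{equation}\label{parameters}
\kappa=b/a,\qquad \varepsilon=\sum_j\lambda_jD(\nu_j|\gamma_j).
\end{equation}
By Theorem 6.1 of \cite{AC}, the barycenter of $\gamma_1,\ldots,\gamma_k$ is
$\gamma=N(\sum_j\lambda_jm_j,\Sigma)$, where $\Sigma$ is the positive definite solution of
$\Sigma=\sum_j\lambda_j(\Sigma^{1/2}\Sigma_j\Sigma^{1/2})^{1/2}$. The positive definite matrices
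$H_j=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma_j\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$ satisfy
\begin{equation}\label{H}
\Sigma_j=H_j\Sigma H_j,\qquad \sum_j\lambda_jH_j=Id.
\end{equation}
The matrix square root is monotone, so $\sqrt a\,\Sigma^{-1/2}\leq H_j\leq\sqrt b\,\Sigma^{-1/2}$.
Averaging in $j$ bounds $\Sigma$, and then $H_j$:
\begin{equation}\label{bounds}
a\,Id\leq\Sigma\leq b\,Id,\qquad \kappa^{-1/2}Id\leq H_j\leq\kappa^{1/2}Id.
\end{equation}

\section{A global bound for the iteration.}

The probability $G(\mu)$ does not change if $\mu$ is translated or dilated. Translating the inputs, or
dilating all of them by the same factor, translates or dilates $G(\mu)$, $\bar\mu$ and $\gamma$ alike.
In the three propositions of this section, and in the proofs of Sections 3 and 4, we therefore normalize
\begin{equation}\label{normalization}
m_1=\cdots=m_k=0,\qquad a=1,\qquad b=\kappa.
\end{equation}
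We assume that $\varepsilon<\infty$. Given $\mu\in\Pac$, we write
$$\Law(X)=\mu,\qquad Y_j=T_j(X)=\nabla\varphi_j(X),\qquad A_j=\nabla^2\varphi_j(X),\qquad Z=\bar Y,$$
with $\varphi_j$ convex, and $\delta=\W(\mu,G(\mu))$. Thus $\Law(Z)=G(\mu)$ and $\delta^2=E\|Z-X\|^2$. By
Theorem \ref{jacobian}, the matrices $A_j$ are a.s.\ positive definite.

The \emph{variance deficit} of a probability $\rho$ is $\Delta(\rho)=\Tr(\Sigma)-\int\|x\|^2d\rho$. It is
related to the quadratic form
$$q(y)=\sum_j\lambda_jy_j^tH_j^{-1}y_j-\|\bar y\|^2,\qquad y\in(\Rd)^k,$$
which certifies optimality in the Gaussian problem (see \cite{KS}, and Proposition 4.1 of \cite{ABCM}).
Expanding and using (\ref{H}) we get, for every $x\in\Rd$,
\begin{equation}\label{qidentity}
\sum_j\lambda_j(H_j^{-1}y_j-x)^tH_j(H_j^{-1}y_j-x)=q(y)+\|\bar y-x\|^2.
\end{equation}
The choice $x=\bar y$ shows that $q\geq0$, and that $q$ vanishes exactly on the vectors
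$(H_1x,\ldots,H_kx)$. Hence adding such a vector to $y$ does not change $q(y)$. By (\ref{H}), every
coupling $Y'$ of the inputs satisfies
\begin{equation}\label{qdeficit}
Eq(Y')=\Delta(\Law(\bar Y')).
\end{equation}
In particular, $0\leq\Delta(G(\mu))\leq\kappa d$.

We begin with a variational property of $G$.

\begin{Proposition}\label{variational}
If $\mu\in\Pac$, $Y'$ is a coupling of the inputs and $\rho=\Law(\bar Y')$, then
$$\Delta(G(\mu))+\W^2(\mu,G(\mu))\leq\Delta(\rho)+\W^2(\mu,\rho).$$
\end{Proposition}

\noindent\textbf{Proof.} By the gluing lemma we may assume that there is $X'$ with law $\mu$ such that
$(X',\bar Y')$ is an optimal coupling. Optimality of $T_j$ gives $E(X'\cdot Y_j')\leq E(X\cdot Y_j)$.
Therefore
$$\W^2(\mu,\rho)-E\|\bar Y'\|^2=E\|X\|^2-2E(X'\cdot\bar Y')\geq E\|X\|^2-2E(X\cdot Z)=\delta^2-E\|Z\|^2.$$
Adding $\Tr(\Sigma)$ to both sides completes the proof.\quad$\Box$

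\bigskip
The entropy estimate uses Jensen's inequality in the following form. If $M_i$ are positive definite
matrices and $B_i$ are symmetric matrices with $\sum_iB_i^2=Id$, then
\begin{equation}\label{jensen}
\log\det\Big(\sum_iB_iM_iB_i\Big)\geq\sum_i\Tr(B_i^2\log M_i).
\end{equation}
To check this, take a unit vector $v$ and expand each $B_iv$ in an eigenbasis of $M_i$. As
$\sum_i\|B_iv\|^2=1$, concavity of the logarithm gives
$\log\sum_i(B_iv)^tM_iB_iv\geq\sum_i(B_iv)^t(\log M_i)B_iv$. Now sum over an orthonormal eigenbasis of
$\sum_iB_iM_iB_i$.

\begin{Proposition}\label{entropy}
For every $\mu\in\Pac$ we have $D(G(\mu)|\gamma)\leq\varepsilon+\kappa d$. If $D(\mu|\gamma)<\infty$, then
\begin{equation}\label{contraction}
D(G(\mu)|\gamma)\leq(1-\kappa^{-1/2})D(\mu|\gamma)+\frac\kappa2\Delta(G(\mu))+\kappa\delta^2
+2\kappa^{1/2}\varepsilon.
\end{equation}
\end{Proposition}

\noindent\textbf{Proof.} For a random vector $\xi$ with density $f_\xi$, let $\ell(\xi)$ be the random
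variable $\log f_\xi(\xi)$. By Theorem \ref{jacobian}, a.s.,
\begin{equation}\label{logs}
\ell(Y_j)=\ell(X)-\log\det A_j,\qquad \ell(Z)=\ell(X)-\log\det\Big(\sum_j\lambda_jA_j\Big).
\end{equation}
Concavity of $\log\det$ gives $\ell(Z)\leq\sum_j\lambda_j\ell(Y_j)$. We also have
$$E\ell(Y_j)=D(\nu_j|\gamma_j)-\tfrac12\log\det(2\pi\Sigma_j)-\tfrac d2,\qquad
E(Z^t\Sigma^{-1}Z)\leq E\|Z\|^2\leq\kappa d.$$
Hence $D(G(\mu)|\gamma)\leq\varepsilon+\frac d2(\log\kappa-1+\kappa)\leq\varepsilon+\kappa d$.

To prove (\ref{contraction}), set $\alpha=\kappa^{-1/2}$, $\beta=\kappa^{1/2}$ and
$K_j=(H_j-\alpha Id)/\beta$. The matrix $K_j$ commutes with $H_j$, and its eigenvalues lie in $[0,1)$.
Define
$$X_j=H_j^{-1}Y_j,\qquad W_j=(Id-K_j)X_j+K_jX,\qquad N_j=H_j^{1/2}A_j^{-1}H_j^{1/2}.$$
The vector $W_j$ is an invertible linear image of $Y_j+H_j(Id-K_j)^{-1}K_jX$, which is the gradient at $X$
of a convex function with positive definite Hessian. So Theorem \ref{jacobian} applies to it. After
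conjugation by $H_j^{1/2}$, the Jacobian matrices of $X_j$ and $W_j$ with respect to $X$ are $N_j^{-1}$ and
$(Id-K_j+K_jN_j)N_j^{-1}$. Thus
\begin{align*}
\ell(X_j)-\ell(X)&=\log\det N_j=\Tr(\log N_j),\\
\ell(X_j)-\ell(W_j)&=\log\det\big(Id-K_j+K_j^{1/2}N_jK_j^{1/2}\big)\geq\Tr(K_j\log N_j).
\end{align*}
In the second line we used the identity $\det(Id+PQ)=\det(Id+QP)$, and then (\ref{jensen}). Next we apply
(\ref{jensen}) to $\sum_j\lambda_jA_j=\sum_j\lambda_jH_j^{1/2}N_j^{-1}H_j^{1/2}$. By (\ref{logs}),
$$\ell(Z)-\ell(X)\leq\sum_j\lambda_j\Tr(H_j\log N_j).$$
Since $H_j=\alpha Id+\beta K_j$, the last three relations yield, a.s.,
\begin{equation}\label{pointwise}
\ell(Z)+\beta\sum_j\lambda_j\ell(W_j)\leq(1-\alpha)\ell(X)+(\alpha+\beta)\sum_j\lambda_j\ell(X_j).
\end{equation}

Let $U(x)=\frac12x^t\Sigma^{-1}x$. The coefficients on each side of (\ref{pointwise}) add up to $1+\beta$.
Passing to densities with respect to $\gamma$ therefore only adds to the right-hand side the term
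$$R=U(Z)+\beta\sum_j\lambda_jU(W_j)-(1-\alpha)U(X)-(\alpha+\beta)\sum_j\lambda_jU(X_j).$$
We take expectations and use $D(\Law(W_j)|\gamma)\geq0$ and $D(\Law(X_j)|\gamma)=D(\nu_j|\gamma_j)$. This
gives
\begin{equation}\label{withR}
D(G(\mu)|\gamma)\leq(1-\alpha)D(\mu|\gamma)+(\alpha+\beta)\varepsilon+ER.
\end{equation}

It remains to bound $R$. With $e_j=X_j-X$ we have $Z-X=\sum_j\lambda_jH_je_j$ and $W_j-X=(Id-K_j)e_j$.
Expand $U$ around $X$. The constant terms cancel, and so do the linear ones, because
$H_j+\beta(Id-K_j)=(\alpha+\beta)Id$. Thus
\begin{equation}\label{R}
R=U(Z-X)+\sum_j\lambda_j\big(\beta U((Id-K_j)e_j)-(\alpha+\beta)U(e_j)\big).
\end{equation}
From $U(x)\leq\frac12\|x\|^2$, (\ref{bounds}) and (\ref{qidentity}) we obtain
$$R\leq\frac12\|Z-X\|^2+\frac{\beta}{2\alpha}\sum_j\lambda_je_j^tH_je_j\leq\frac\kappa2q(Y)+\kappa\|Z-X\|^2.$$
Together with (\ref{withR}) and (\ref{qdeficit}), this proves (\ref{contraction}).\quad$\Box$

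\begin{Remark}\label{commuting}{\em
Suppose that $\Sigma$ commutes with every $\Sigma_j$, hence with every $H_j$. Put
$\tilde e_j=\Sigma^{-1/2}e_j$. As $\beta(Id-K_j)^2\leq(\alpha+\beta)Id-H_j$, formula (\ref{R}) gives
$2R\leq-q(H_1\tilde e_1,\ldots,H_k\tilde e_k)\leq0$. In this case
$$D(G(\mu)|\gamma)\leq(1-\kappa^{-1/2})D(\mu|\gamma)+2\kappa^{1/2}\varepsilon,$$
and so $D(\mu_{n+1}|\gamma)\leq(1-\kappa^{-1/2})^n\kappa d+2\kappa\varepsilon$.
}\end{Remark}

In general we must control the deficit in (\ref{contraction}). The point of the next inequality is that
$L$ is arbitrary, while the coefficient of the entropy does not depend on it.

\begin{Proposition}\label{interpolation}
For every $\mu\in\Pac$ and every $L>0$,
\begin{equation}\label{interp}
L\,\Delta(G(\mu))\leq16\kappa D(G(\mu)|\gamma)+6e^L\delta^2+48\kappa^{3/2}e^{2L}\varepsilon.
\end{equation}
\end{Proposition}

\noindent\textbf{Proof.} Write $\Delta=\Delta(G(\mu))=Eq(Y)$. Let $\Gamma$ have law $\gamma$ and be
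independent of $X$. For $t>0$ we perturb all the inputs with this single Gaussian vector:
$$Y_j(t)=e^{-t}Y_j+\sqrt{1-e^{-2t}}\,H_j\Gamma.$$
Then $q(Y(t))=e^{-2t}q(Y)$ and $\bar Y(t)=e^{-t}Z+\sqrt{1-e^{-2t}}\,\Gamma$. Set
$w(t)=\W(G(\mu),\Law(\bar Y(t)))$. Theorem \ref{OU} b), with $\xi=\Sigma^{-1/2}Z$, gives
$w(t)\leq\kappa^{1/2}\int_0^tI(\rho_s)^{1/2}ds$. By Hardy's inequality,
\begin{equation}\label{hardy}
\int_0^\infty\frac{w(t)^2}{t^2}\,dt\leq4\kappa\int_0^\infty I(\rho_s)\,ds=4\kappa D(G(\mu)|\gamma).
\end{equation}

If the inputs are Gaussian, $Y(t)$ is again a coupling of them. In general it is close to one. Since
$\Law(H_j\Gamma)=\gamma_j$, we have $\W(\Law(Y_j(t)),\gamma_j)\leq e^{-t}\W(\nu_j,\gamma_j)$. The triangle
inequality and Theorem \ref{OU} a) give
\begin{equation}\label{repair}
\W^2(\Law(Y_j(t)),\nu_j)\leq8\kappa D(\nu_j|\gamma_j).
\end{equation}
By gluing, there is a coupling $Y'$ of the inputs such that each pair $(Y_j(t),Y_j')$ is optimally coupled.
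As $H_j^{-1}\leq\kappa^{1/2}Id$,
\begin{equation}\label{eta}
Eq(Y'-Y(t))+E\|\bar Y'-\bar Y(t)\|^2\leq\kappa^{1/2}\sum_j\lambda_jE\|Y_j'-Y_j(t)\|^2\leq\eta^2,
\end{equation}
where $\eta^2=8\kappa^{3/2}\varepsilon$. It follows that $Eq(Y')\leq(e^{-t}\Delta^{1/2}+\eta)^2$ and
$\W(\mu,\Law(\bar Y'))\leq\delta+w(t)+\eta$. Proposition \ref{variational} and (\ref{qdeficit}) now give
\begin{equation}\label{onescale}
\Delta+\delta^2\leq(e^{-t}\Delta^{1/2}+\eta)^2+(\delta+w(t)+\eta)^2.
\end{equation}

By convexity, the first square is at most $e^{-t}\Delta+\eta^2/(1-e^{-t})$. The second is at most
$2w(t)^2+4\delta^2+4\eta^2$. For $0<t\leq1$ we have $1-e^{-t}\geq t/2$, and we obtain
$$\Delta\leq\frac{4w(t)^2}{t}+\frac{6\delta^2}{t}+\frac{12\eta^2}{t^2}.$$
Integrating against $dt/t$ over $[e^{-L},1]$ and using (\ref{hardy}) proves (\ref{interp}).\quad$\Box$

\bigskip
We can now prove the main result. From here on, statements are given without the normalization
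(\ref{normalization}).

\begin{Theorem}\label{main}
Let $\nu_1,\ldots,\nu_k\in\Pac$, let $\kappa$ and $\varepsilon$ be as in (\ref{parameters}), and set
$C=\exp(100\kappa^{5/2})$. For every $\mu_0\in\Pac$ and every $n\geq1$, the sequence (\ref{iteration})
satisfies
$$D(\mu_n|\gamma)+\frac{V(\mu_n)-V(\bar\mu)}{a}\leq C\big(d\,e^{-n/C}+\varepsilon\big).$$
\end{Theorem}

\noindent\textbf{Proof.} For $n\geq1$ write $D_n=D(\mu_n|\gamma)$, $\Delta_n=\Delta(\mu_n)$ and
$\delta_n=\W(\mu_n,\mu_{n+1})$. We know that $D_n\leq\varepsilon+\kappa d$ and $0\leq\Delta_n\leq\kappa d$.
Since $\mu_n$ is the law of the average of a coupling of the inputs, we may take $\mu=\rho=\mu_n$ in
Proposition \ref{variational}. This gives
\begin{equation}\label{descent}
\delta_n^2\leq\Delta_n-\Delta_{n+1}.
\end{equation}

Let $\alpha=\kappa^{-1/2}$, $L=32\kappa^{5/2}$ and $M=e^L$. Inequality (\ref{contraction}), and inequality
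(\ref{interp}) multiplied by $\kappa/L$, give
\begin{align*}
D_{n+1}&\leq(1-\alpha)D_n+\frac\kappa2\Delta_{n+1}+\kappa\delta_n^2+2\kappa^{1/2}\varepsilon,\\
\kappa\Delta_{n+1}&\leq\frac\alpha2D_{n+1}+\frac M2\delta_n^2+\frac32M^2\varepsilon.
\end{align*}
We add them and use $1\leq\kappa\leq M/2$, $2\kappa^{1/2}\leq M^2/2$ and (\ref{descent}). The result is
$$\Big(1-\frac\alpha2\Big)D_{n+1}+\Big(M+\frac12\Big)\Delta_{n+1}\leq(1-\alpha)D_n+M\Delta_n+2M^2\varepsilon.$$
Both $(1-\alpha)/(1-\alpha/2)$ and $M/(M+1/2)$ are at most $\theta=1-1/(3M)$. Hence
$$F_n=\Big(1-\frac\alpha2\Big)D_n+\Big(M+\frac12\Big)\Delta_n$$
satisfies $F_{n+1}\leq\theta F_n+2M^2\varepsilon$, and $F_1\leq\varepsilon+M^2d$. Consequently,
$$D_n+\Delta_n\leq2F_n\leq2\theta^{n-1}F_1+12M^3\varepsilon\leq4M^2d\,e^{-n/(3M)}+14M^3\varepsilon,$$
and $14M^3\leq C$.

Finally, for every $\mu\in\Pac$,
$$V(\mu)=\sum_j\lambda_jE\|Y_j-Z\|^2+E\|Z-X\|^2=\sum_j\lambda_j\Tr(\Sigma_j)-\Tr(\Sigma)+\Delta(G(\mu))+\delta^2.$$
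We apply this to $\mu_n$ and to $\bar\mu$. Since $\Delta(\bar\mu)\geq0$, we get
$V(\mu_n)-V(\bar\mu)\leq\Delta_{n+1}+\delta_n^2\leq\Delta_n$.\quad$\Box$

\bigskip
To pass from $\gamma$ to $\bar\mu$ we apply the same inequalities at fixed points, where the constants
are much better.

\begin{Corollary}\label{stability}
a) The barycenter satisfies $D(\bar\mu|\gamma)\leq3\kappa^3\varepsilon$. Consequently, for every
$\mu_0\in\Pac$ and $n\geq1$,
\begin{equation}\label{tobarycenter}
\W^2(\mu_n,\bar\mu)\leq8bC\big(d\,e^{-n/C}+\varepsilon\big).
\end{equation}

\noindent
b) Let $\mathcal I=\sum_j\lambda_jI(\tilde\nu_j)$, where $\tilde\nu_j$ is the image of $\nu_j$ under
$y\mapsto\Sigma_j^{-1/2}(y-m_j)$. Every fixed point $\mu\in\Pac$ of $G$ satisfies
$$D(\mu|\gamma)\leq\min\big\{C\varepsilon,\ \tfrac32\kappa^3\mathcal I\big\}.$$
\end{Corollary}

\noindent\textbf{Proof.} At a fixed point $D(\mu|\gamma)$ is finite and $\delta=0$, so
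(\ref{contraction}) becomes
\begin{equation}\label{atfixed}
D(\mu|\gamma)\leq\tfrac12\kappa^{3/2}\Delta(\mu)+2\kappa\varepsilon.
\end{equation}

a) Let $\Gamma$ have law $\gamma$, and let $Y_j'$ have law $\nu_j$ and be optimally coupled with $H_j\Gamma$.
The barycenter minimizes (\ref{qdeficit}) over the couplings of the inputs. Therefore
$$\Delta(\bar\mu)\leq Eq(Y')=Eq\big((Y_j'-H_j\Gamma)_j\big)\leq\kappa^{1/2}\sum_j\lambda_j\W^2(\nu_j,\gamma_j)
\leq2\kappa^{3/2}\varepsilon,$$
and (\ref{atfixed}) gives the first claim. By Theorem \ref{OU} a),
$\W^2(\mu_n,\bar\mu)\leq4b(D(\mu_n|\gamma)+D(\bar\mu|\gamma))$, which gives (\ref{tobarycenter}).

b) The first bound follows from Theorem \ref{main} with $\mu_0=\mu$ and $n\to\infty$. For the second,
assume $\mathcal I<\infty$. Theorem \ref{OU} b) gives $\varepsilon\leq\mathcal I/2$. It also allows us to
replace the right-hand side of (\ref{repair}) by $\kappa t^2I(\tilde\nu_j)$. So (\ref{eta}) and
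(\ref{onescale}) hold with $\eta=t(\kappa^{3/2}\mathcal I)^{1/2}$ and $\delta=0$. The integral in
(\ref{hardy}) is finite, hence $w(t)^2/t\to0$ along some sequence $t\to0$. Subtract $\Delta(\mu)$ from both
sides of (\ref{onescale}), divide by $t$ and pass to the limit along that sequence. We get
$$0\leq-2\Delta(\mu)+2\big(\kappa^{3/2}\mathcal I\,\Delta(\mu)\big)^{1/2}.$$
Thus $\Delta(\mu)\leq\kappa^{3/2}\mathcal I$, and (\ref{atfixed}) completes the proof.\quad$\Box$

\section{Fixed points in the Gaussian and Student families.}

For Gaussian inputs we have $\varepsilon=0$ and $\bar\mu=\gamma$. Theorem \ref{main}, Theorem \ref{OU} a)
and Pinsker's inequality then give the following result. No relation among the covariance matrices is
required.

\begin{Corollary}\label{gauss}
If $\nu_1,\ldots,\nu_k$ are nondegenerate Gaussian laws, their barycenter is the only fixed point of $G$ in
$\Pac$, and
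$$\sup_{\mu_0\in\Pac}D(\mu_n|\bar\mu)\leq Cd\,e^{-n/C},\qquad n\geq1.$$
In particular, $\mu_n\to\bar\mu$ exponentially fast in $\W$ and in total variation, uniformly in $\mu_0$.
\end{Corollary}

Uniqueness without a rate has a shorter proof, based on a Stein identity, which also covers some laws with
heavy tails. For $r>2$, let $t_r(m,S)$ be the Student law with $r$ degrees of freedom, mean $m$ and
positive definite covariance matrix $S$. Its density is proportional to
$$\big(r-2+(y-m)^tS^{-1}(y-m)\big)^{-(r+d)/2}.$$

\begin{Theorem}\label{student}
If $\nu_j=t_r(m_j,\Sigma_j)$, $j=1,\ldots,k$, then $\bar\mu=t_r(\sum_j\lambda_jm_j,\Sigma)$ is the only
fixed point of $G$ in $\Pac$, and $\W(\mu_n,\bar\mu)\to0$ for every $\mu_0\in\Pac$.
\end{Theorem}

\noindent\textbf{Proof.} Let $f_j$ be the density of $\nu_j$. Set $\vartheta=1/(r-1)\in(0,1)$ and
$\tau_j(y)=(1-\vartheta)\Sigma_j+\vartheta yy^t$. With the divergence taken row by row,
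$\operatorname{div}\tau_j=(d+1)\vartheta y$ and $\tau_j\nabla\log f_j=-(r+d)\vartheta y$. Hence
$\operatorname{div}(\tau_jf_j)=-yf_j$.

Let $\mu$ be a fixed point. The convex function $\psi_j=\varphi_j^*$ is finite everywhere, because
$f_j>0$, and $X=\nabla\psi_j(Y_j)$ a.s. Its distributional Hessian is a positive semidefinite matrix measure
whose absolutely continuous part has density $\nabla^2\psi_j$. So, for every smooth, compactly supported
$\chi\geq0$,
$$\int\chi\Tr(\tau_j\nabla^2\psi_j)f_j\leq\int\chi\,(y\cdot\nabla\psi_j)f_j-\int(\tau_j\nabla\chi)\cdot\nabla\psi_j\,f_j.$$
Take $\chi(y)=\chi_1(y/s)$, where $\chi_1$ equals one on the unit ball, and let $s\to\infty$. The last
integral is bounded in absolute value by a constant times $E(\|Y_j\|\|X\|1_{\{\|Y_j\|\geq s\}})$, which
tends to zero. Fatou's lemma and Theorem \ref{jacobian} give
\begin{equation}\label{stein}
E(X\cdot Y_j)\geq(1-\vartheta)E\Tr(\Sigma_jA_j^{-1})+\vartheta E(Y_j^tA_j^{-1}Y_j).
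\end{equation}

Since $\delta=0$, we have $\sum_j\lambda_jT_j(x)=x$ for $\mu$-almost every $x$. Differentiating at the
density points of the set where this holds shows that $\sum_j\lambda_jA_j=Id$ a.s. Identity
(\ref{qidentity}), with $A_j$ in place of $H_j$, then shows that
$$\sum_j\lambda_jv_j^tA_j^{-1}v_j\geq\|\bar v\|^2\qquad\text{for all }v\in(\Rd)^k.$$
We apply this to $v=Y$, whose average is $X$. We also apply it, for each $i$, to the $i$-th columns of the
matrices $H_j\Sigma^{1/2}$, whose average is the $i$-th column of $\Sigma^{1/2}$. Averaging (\ref{stein})
in $j$ we find
$$E\|X\|^2\geq(1-\vartheta)\Tr(\Sigma)+\vartheta E\|X\|^2.$$
Therefore $Eq(Y)=\Delta(\mu)\leq0$. So $q(Y)=0$ a.s., that is, $X=H_j^{-1}Y_j$, and $\mu=t_r(0,\Sigma)$.
The remaining claims follow from Theorem \ref{known}.\quad$\Box$

\section{Spurious fixed points for convex bodies.}

It is natural to ask whether Corollary \ref{gauss} is really a consequence of log-concavity. The examples
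of nonuniqueness in \cite{ABCM} and \cite{BFRT} do not settle this, because their inputs have disconnected
supports. The answer is negative, even for uniform distributions on convex sets. We first build a trap for
inputs supported on segments, and then thicken the segments.

\begin{Theorem}\label{bodies}
There are convex bodies in $\mathbb R^5$ and positive weights such that, when the inputs are the uniform
distributions on these bodies, $G$ has a fixed point in $\Pac$ different from the barycenter.
\end{Theorem}

\noindent\textbf{Proof.} \emph{Construction.} Let $\sigma$ be the uniform distribution on the unit sphere
of $\mathbb R^5$. Its one-dimensional marginal $\sigma_1$ has density $\frac34(1-t^2)$ on $[-1,1]$. By
Carath\'eodory's theorem there are unit vectors $u_1,\ldots,u_k$ and positive weights $\lambda_j$ such that
$\sum_j\lambda_j\delta_{u_j}$ and $\sigma$ have the same moments up to order six. Here $\delta_u$ is the
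unit mass at $u$. Then $\sum_j\lambda_j(u_j\cdot x)^{2i}=c_i\|x\|^{2i}$ for $i=0,\ldots,3$, with $c_i>0$ and
$c_1=1/5$. So there is an even polynomial $p$ with
$$\sum_j\lambda_jp(u_j\cdot x)=P(\|x\|),\qquad P(r)=(1-r^2)^2(1-4r^2).$$
Note that $P(0)=1$, $P'(3/4)>0$, and $P(r)<0$ for $r\geq3/4$, $r\neq1$.

Let $\pi(t)=\frac52t^2+sp(t)$, and let $g$ be the density of the image of $\sigma_1$ under $\pi'$. We fix
$s>0$ so small that $\pi''>0$ on $[-6,6]$, $\pi'(1)<6$, and $g$ is concave on its support
$J=[-\pi'(1),\pi'(1)]$. The last requirement can be met because
$g(\pi'(t))=\frac34(1-t^2)/\pi''(t)$. This shows that $g''(\pi'(t))$ is continuous in $(s,t)$, and for
$s=0$ it is a negative constant. For $h>0$ the set
$$C_j^h=\{yu_j+z:\ y\in J,\ z\perp u_j,\ \|z\|\leq h\,g(y)^{1/4}\}$$
is a convex body. For small $h$ it lies in the ball of radius $6$ about the origin. Let $\nu_j^h$ be the
uniform distribution on it. As $h\to0$, $\nu_j^h$ converges to the law $\nu_j^0$ with density $g$ on the
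segment $Ju_j$. We write $V^h$ and $G^h$ for the corresponding functional and operator. Then $V^h\to V^0$
uniformly on the probabilities supported in that ball.

\medskip
\emph{The limit problem.} Let $\phi$ be the $C^1$ convex function that equals $\pi$ on $[-1,1]$ and is
affine on both remaining half-lines. Set
$$\Phi(x)=\sum_j\lambda_j\phi(u_j\cdot x)-\tfrac12\|x\|^2,\qquad S=\{x:\ 3/4\leq\|x\|\leq6\},\qquad v=V^0(\sigma).$$
Since $\phi\leq\pi$ on $[-6,6]$, we have $\Phi(x)\leq sP(\|x\|)$ for $\|x\|\leq6$, with equality for
$\|x\|\leq1$. The inequality $ty\leq\phi(t)+\phi^*(y)$ is an equality exactly when $y=\phi'(t)$. Integrating
it with respect to optimal couplings gives
\begin{equation}\label{dual}
V^0(\mu)\geq v-2\int\Phi\,d(\mu-\sigma)=v-2\int\Phi\,d\mu,
\end{equation}
with equality if and only if $\phi'(u_j\cdot x)$ has density $g$ under $\mu$ for every $j$. Thus $V^0\geq v$
on the probabilities supported in $S$. If such a probability satisfies $V^0(\mu)=v$, then it is supported on
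the unit sphere, and its marginal in each direction $u_j$ is $\sigma_1$.

On the other hand, $v$ is not the minimum of $V^0$. Let $\sigma^c=(1-c)\sigma+c\delta_0$. Let $\phi_c$ be a
convex function on $[-1,1]$, with $\phi_c(0)=\phi(0)$, whose subdifferential carries the monotone coupling
of $(1-c)\sigma_1+c\delta_0$ and the law with density $g$. Define $\Phi_c$ from $\phi_c$ as before. When
$c\to0$, the derivatives $\phi_c'$ converge boundedly and almost everywhere to $\phi'$. So $\Phi_c\to\Phi$
uniformly on the unit ball. The argument for (\ref{dual}), based now at $\sigma^c$, gives
$$v\geq V^0(\sigma^c)+2c\Big(\Phi_c(0)-\int\Phi_c\,d\sigma\Big).$$
The bracket tends to $s>0$, so $V^0(\sigma^c)<v$ for some $c$. It follows that, for small $h$, no
probability supported in $S$ minimizes $V^h$.

\medskip
\emph{The trap.} We claim that there is $\zeta>0$ such that, for $0<h<\zeta$, the operator $G^h$ maps
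$$\mathcal T^h=\{\mu\in\Pac:\ \mu(S)=1,\ V^h(\mu)\leq v+\zeta\}$$
into itself. Suppose not. As $G^h$ does not increase $V^h$, there are then $h_i\to0$ and
$\rho_i\in\Pac$ supported in $S$ with $\limsup V^{h_i}(\rho_i)\leq v$ and $G^{h_i}(\rho_i)(S)<1$.

The optimal map from $\rho_i$ to $\nu_j^{h_i}$ is the gradient of a convex function $\varphi_{ij}$, which
we can choose finite on $\mathbb R^5$, with all its subgradients in $C_j^{h_i}$ and with
$\varphi_{ij}(0)=0$. Along a subsequence, $\rho_i\to\rho$ weakly and $\varphi_{ij}\to\varphi_j$ locally
uniformly. The limit $\rho$ is supported in $S$ and $V^0(\rho)\leq v$, so its marginals in the directions
$u_j$ equal $\sigma_1$. The subgradients of $\varphi_j$ lie in $Ju_j$, so
$\varphi_j(x)=\tilde\phi_j(u_j\cdot x)$ for a convex function $\tilde\phi_j$ with slopes in $J$. Moreover,
$\partial\varphi_j$ carries a coupling of $\rho$ and $\nu_j^0$. This forces $\tilde\phi_j'=\phi'$ on $(-1,1)$.
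The slopes are monotone and confined to $J$, so the equality holds on all of $\mathbb R$.

Each $\varphi_j$ is thus $C^1$, and the subgradients of $\varphi_{ij}$ converge to $\nabla\varphi_j$
uniformly on compact sets. Hence the maps $\sum_j\lambda_j\nabla\varphi_{ij}$, where defined, converge
uniformly on $S$ to the monotone map $T(x)=x+\nabla\Phi(x)$. For a unit vector $\omega$ and $r\geq3/4$,
$$\|T(r\omega)\|\geq\omega\cdot T(r\omega)\geq\omega\cdot T(\tfrac34\omega)=\tfrac34+sP'(\tfrac34)>\tfrac34.$$
For large $i$, therefore, $G^{h_i}(\rho_i)$ gives no mass to the ball of radius $3/4$. It is supported in
the ball of radius $6$, because the inputs are. This contradiction proves the claim.

For small $h$ the set $\mathcal T^h$ contains the uniform distribution on a thin shell around the unit
sphere. Start the iteration there. By Theorem \ref{known} it has a limit point, which is a fixed point of
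$G^h$ in $\Pac$. This fixed point is supported in $S$, so it is not the barycenter.\quad$\Box$

\begin{Remark}{\em
Replace each body by its $N$-th Cartesian power. This leaves $a$, $b$ and $\kappa$ unchanged and multiplies
$\varepsilon$ by $N$. The $N$-th power of a fixed point is a fixed point, and that of the barycenter is the
barycenter. Their squared distance is also multiplied by $N$. So, in a dimension-free bound such as
(\ref{tobarycenter}), the term $\varepsilon$ cannot be replaced by one of smaller order as
$\varepsilon\to\infty$, even for uniform distributions on convex bodies.
}\end{Remark}

Three questions are left open by our arguments. We do not know whether $C$ can be taken polynomial in
$\kappa$, as it can in Remark \ref{commuting}. We do not know whether the fixed point is unique for uniform
distributions on ellipsoids: the analogue of (\ref{stein}) then has $\vartheta<0$, and the proof of Theorem
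\ref{student} breaks down. Finally, we do not know whether the whole sequence (\ref{iteration}) must
converge when there are several fixed points.

\end{document}
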